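# Wedge Covariances Govern Transfer from Log-Concave Sources in One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model, two covariance matrices determine how much an error on a source task can grow on a target task. We find the corresponding criterion for ReLU networks with one hidden layer. For every log-concave source and every target distribution, the worst-case growth at width $r\ge4$ is determined, up to a factor polynomial in $r$, by second-moment matrices restricted to *wedges*, the sets on which two halfspaces disagree. Up to the same factor, four neurons already exhibit the worst case. The bounds are dimension-free and place no condition on the weights or biases. They follow from a decomposition of any such network into $r+1$ wedge functions with only polynomial cancellation. For bias-free networks and centered log-concave tasks, the criterion reduces to a formula in the ordinary covariances. In that setting, with realizable labels and a target head in the span of the source heads, enough source data lets the target learn from a number of samples independent of the dimension. With two hidden layers, the growth can be exponential in the width.

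## 1 Introduction

Multi-task learning fits one module to several tasks whose inputs usually follow different distributions. Wu, Zhang and Ré (2020) argued that its success depends on the capacity of this module and on how well the task covariances are aligned. For linear models the role of covariance is exact. The largest possible ratio of target error to source error is the top eigenvalue of $\Sigma_{\rm source}^{-1}\Sigma_{\rm target}$. For ReLU models, they proved a transfer guarantee for one neuron and a Gaussian source, and examined wider modules by experiment. It is natural to ask which property of the data controls transfer through a ReLU layer of arbitrary capacity.

Two standard arguments fail here. A change of measure costs the density ratio between the tasks, which in high dimension is typically exponential or infinite. A neuron-by-neuron comparison fails because the error of a trained model is a difference of two networks. It is small precisely because its neurons cancel, and they might cancel only on the source data.

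Our main observation is that, under a log-concave source, the cancellation can be accounted for two hyperplanes at a time. After a regrouping, the network is a sum of affine functions, each restricted to a set where two halfspaces disagree. No term exceeds the whole sum in norm by more than a polynomial in the width (Theorem 1). Each term depends on only three linear forms, so it is easy to compare across tasks.

**Results.** All upper bounds concern one hidden layer of width $r$ and a log-concave source.

- For an arbitrary target, a comparison of *wedge covariances* is necessary and sufficient for transfer, up to a factor $r^{O(1)}$ (Theorem 3). The bound also holds for the clipped squared loss. In every $L^p$ norm, width $r$ reduces to width four.
- For bias-free networks and centered log-concave tasks, the worst-case ratio is $\Lambda\sqrt\kappa$ up to $r^{O(1)}$. Here $\Lambda$ and $\kappa$ are the top eigenvalue and the condition number of the relative covariance (Theorem 4).
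- In the latter setting, for realizable tasks whose heads span the target head, we prove a finite-sample guarantee for training the shared layer on the sources and then fitting the target head (Theorem 6).

Some polynomial dependence on $r$ is necessary, and a second hidden layer makes the dependence exponential (Proposition 5). Our exponent is large and we have not optimized it. We do not address the computational cost of training.

## 2 Capacity and Covariance in the ReLU Model

We first set up the model. We then treat capacity, task covariance and finite samples in turn. All proofs are in Appendix A.

### 2.1 Modeling Setup

A *network of width $r$* on $\mathbb R^d$ is a function
$$f(x)=\sum_{j=1}^r a_j\,\mathrm{ReLU}(\ell_j(x)),$$
where the $a_j$ are real and the $\ell_j$ are affine. It is *bias-free* if the $\ell_j$ are linear. In the architecture of Wu, Zhang and Ré, task $i$ predicts with the bias-free network $\mathrm{ReLU}(x^\top B)A_i$, where $B\in\mathbb R^{d\times r}$ is shared and $A_i\in\mathbb R^r$ is the task's head. The difference between a fitted and a true predictor has width $2r$.

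A distribution is *log-concave* if it has a log-concave density. Examples are Gaussians, products of Laplace distributions and uniform distributions on convex bodies. It is *isotropic* if it has mean zero and identity covariance.

**Problem statement.** For a source $P$, a target $Q$ and $1\le p<\infty$, let $T_{r,p}(P,Q)$ be the least constant, possibly infinite, such that
$$\|f\|_{L^p(Q)}\le T_{r,p}(P,Q)\,\|f\|_{L^p(P)}$$
for all networks of width $r$. We want to determine this constant. For $p=2$, its square is the error ratio studied by Dong and Ma (2023), up to a doubling of the width.

**Notations.** Throughout, $r\ge2$. The letters $C,c$ denote positive absolute constants that may change between statements, and $\lesssim,\gtrsim,\asymp$ hide such constants. The upper quantiles of $|f|$ under the source are
$$q_f(u)=\inf\{\lambda\ge0:P(|f|>\lambda)\le u\}.$$

### 2.2 Model Capacity

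**Example.** For small $t>0$, consider
$$\mathrm{ReLU}(x_d+tx_1)+\mathrm{ReLU}(x_d-tx_1)-2\,\mathrm{ReLU}(x_d)=(t|x_1|-|x_d|)_+.\tag{1}$$
Under the standard Gaussian, each neuron has $L^2$ norm of order one. Their sum has norm of order $t^{3/2}$ and lives between two nearby hyperplanes. We show that this kind of cancellation is the only one that gains more than a polynomial factor.

A *halfspace* is a set $\{\ell>0\}$ with $\ell$ affine, so $\emptyset$ and $\mathbb R^d$ are included. A *wedge* is a symmetric difference $W=H\triangle H'$ of two halfspaces. A *wedge function* is
$$h=F\cdot(\mathbf 1_H-\mathbf 1_{H'}),\qquad F\text{ affine}.$$
Thus $|h|=|F|\mathbf 1_W$.

**Theorem 1.** *Let $P$ be log-concave and let $f$ have width $r$. There are wedge functions $h_0,\dots,h_r$, with affine parts $F_\nu$ and wedges $W_\nu$, such that $f=\sum_\nu h_\nu$ at every point of $\mathbb R^d$. Whenever $P(W_\nu)>0$ and $1\le p<\infty$,*
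$$\big(\mathbb E_P[\,|F_\nu|^p\mid W_\nu]\big)^{1/p}\le p\,r^C\,q_f\big(r^{-C}P(W_\nu)\big).\tag{2}$$
*In particular, $\|h_\nu\|_{L^p(P)}\le p\,r^{2C}\|f\|_{L^p(P)}$. If $f$ is bias-free, the $F_\nu$ are linear and all bounding hyperplanes pass through the origin.*

Inequality (2) says that if one term is large on its wedge, then $f$ is large on a set of comparable probability. The remaining terms cannot hide it. One consequence is that very large weights are unnecessary.

**Corollary 2.** *Let $P$ be isotropic and log-concave. Let $f$ have width $r$ and satisfy $P(|f|>1)\le u$, where $0<u<1$. Then some network of width $4r+4$, with all parameters $O(u^{-3})$, equals $f$ outside a set of probability at most $r^Cu$.*

### 2.3 Task Covariance

Write $\bar x=(x,1)$. The *wedge covariance* of $P$ on $W$ is
$$\Sigma_P(W)=\mathbb E_P[\bar x\bar x^\top\mathbf 1_W].$$
Let $\Gamma(P,Q)$ be the least $\Gamma$ such that $\Sigma_Q(W)\preceq\Gamma\,\Sigma_P(W)$ for every wedge $W$. Set $\Gamma=\infty$ if there is no such constant or if $Q$ lacks second moments. A wedge function depends on at most three linear forms, so $\Gamma$ is at most the largest density ratio between marginals of $Q$ and $P$ of dimension at most three.

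**Theorem 3.** *Let $P$ be log-concave, let $Q$ be any distribution on $\mathbb R^d$, and let $r\ge4$.*

*(a) If $\Gamma=\Gamma(P,Q)$ is finite, then for every network $f$ of width $r$ and every $b\in(0,\infty]$,*
$$\mathbb E_Q\min(f^2,b)\le r^C\,\Gamma\;\mathbb E_P\min(f^2,b).$$

*(b) For every $1\le p<\infty$,*
$$\Gamma\le T_{r,2}^2\le r^C\,\Gamma\qquad\text{and}\qquad T_{4,p}\le T_{r,p}\le p\,r^C\,T_{4,p}.$$

Part (b) holds for each pair $(P,Q)$ separately. Dividing part (a) by $b$ and letting $b\to0$ also gives $Q(f\ne0)\le r^C\,\Gamma\,P(f\ne0)$.

For bias-free networks and centered log-concave tasks, the relevant wedge covariances can be estimated from the ordinary ones.

**Theorem 4.** *Let $P,Q$ be centered log-concave distributions on $\mathbb R^d$, $d\ge2$, with covariances $\Sigma_P,\Sigma_Q$. Let $\Lambda$ and $\Lambda/\kappa$ be the largest and smallest eigenvalues of $\Sigma_P^{-1}\Sigma_Q$. For every bias-free network $f$ of width $r$ and every $b\in(0,\infty]$,*
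$$\mathbb E_Q\min(f^2/\Lambda,\,b)\le r^C\sqrt\kappa\;\mathbb E_P\min(f^2,b).$$
*Conversely, some bias-free network of width three satisfies $\mathbb E_Qf^2\ge c\,\Lambda\sqrt\kappa\;\mathbb E_Pf^2>0$.*

**Example.** Let $P$ be uniform on $[-\sqrt3,\sqrt3]^d$ and let $Q=N(0,I_d)$. All but an exponentially small fraction of the target lies outside the support of the source. The covariances agree, so $\mathbb E_Qf^2\le r^C\,\mathbb E_Pf^2$ for every bias-free network of width $r$.

**Algorithmic consequence.** Wu, Zhang and Ré proposed aligning task covariances before the shared module. In the setting of Theorem 4, second moments are the right quantity to align. Once they agree, all remaining differences between the input distributions cost at most $r^C$.

Neither the factor depending on $r$ nor the restriction to one hidden layer can be removed.

**Proposition 5.** *Let $P=N(0,I_{2n})$ and $Q=N(0,\mathrm{diag}(I_n,I_n/4))$, so that $\Lambda=1$, $\kappa=4$ and $\Gamma\le8$. Some bias-free network of width $4n$ has $\mathbb E_Qf^2/\mathbb E_Pf^2\gtrsim n$. Some bias-free network with two hidden layers and $4n+1$ neurons has ratio $\gtrsim e^{cn}$.*

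### 2.4 Positive Transfer

Let task $0$ be the target and let tasks $1,\dots,k$ be sources. The inputs of task $i$ follow a centered log-concave distribution $P_i$ on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma_i$. Its labels are
$$y=f_i(x)+\varepsilon,\qquad f_i(x)=\mathrm{ReLU}(x^\top B)A_i,$$
with independent noise $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$. Assume that $A_0=\sum_{i=1}^k\gamma_iA_i$. Let $\Lambda$ and $\kappa$ be the largest values of the quantities in Theorem 4 over the pairs $(P_i,P_0)$.

Using only $m$ independent samples from each source, take any $(\hat B,\hat A_1,\dots,\hat A_k)$ of capacity $r$ whose total squared training loss is at most that of the true parameters. Freeze $\hat B$, and fit the target head by least squares on $m_0$ independent target samples. Call the resulting predictor $\hat f_0$.

**Theorem 6.** *In this setting, suppose that $m_0\ge200r$ and*
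$$\frac m{\log(mk+1)}\ge r^C\,k\,d\,m_0\sqrt\kappa\,\big(1+\Lambda\|\gamma\|^2\big).$$
*With probability at least $0.9$ over the data and a fresh $x\sim P_0$,*
$$|\hat f_0(x)-f_0(x)|\lesssim\sigma\sqrt{r/m_0}.$$

This is the rate of least squares with $B$ known. It applies when $m_0\ll d$, where the target data alone do not determine even a linear function. No bound on the true or fitted weights is needed, and the neurons need not be separated.

## 3 Related Work

**Theory of multi-task learning.** The ReLU theorem of Wu, Zhang and Ré (2020) concerns capacity one and a Gaussian source. It allows a fixed target design and joint training, which Theorem 6 does not cover. Yang et al. (2020) give precise asymptotics for covariate shift in linear models. Du et al. (2021) allow different covariances for linear representations. Their results for nonlinear representations, like those of Tripuraneni, Jordan and Jin (2020), use a common input distribution. Our span condition is a form of their task diversity assumption. Mousavi Kalan et al. (2020) prove minimax lower bounds for transfer with one hidden layer and Gaussian inputs.

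**Transfer without bounded density ratios.** Dong and Ma (2023) bound the error ratio for models that are additive over fixed coordinates or blocks. They also show that ReLU networks of unrestricted width need not extrapolate outside the source support. Kalavasis, Zadik and Zampetakis (2024) use log-concavity to prove transfer inequalities for low-degree polynomials. Theorem 3 treats ReLU networks with arbitrary hidden directions and gives a matching necessary condition. Symmetric differences of hypotheses appear in the divergence of Ben-David et al. (2010). In our criterion, symmetric differences of halfspaces suffice at every width.

**Structure of ReLU networks.** Recovering neurons from the changes of the affine piece along a line is an idea from learning with queries (Milli et al., 2019). Chen, Klivans and Meka (2021) combine it with a random line and a grouping of nearly identical neurons under the Gaussian distribution. Lemma A.5 builds on that idea. We need it at every scale, including far in the tails of a log-concave distribution, with all evaluation points distributed like source samples. Vardi and Shamir (2020) replace large weights by polynomial ones at the cost of increasing depth $L$ to $3L+3$. Corollary 2 preserves the depth in the case of one hidden layer and log-concave inputs.

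## 4 Conclusions and Future Work

For a log-concave source, wedge covariances determine transfer through one ReLU layer up to a polynomial in its capacity. Three questions remain. What is the best exponent? Is there a similar criterion for a mixture of sources that cover the target only jointly? Which restrictions on deeper networks rule out the behavior in Proposition 5?

## A Missing Details of Section 2

Section A.1 collects tools, and Section A.2 proves the decomposition. Sections A.3 and A.4 derive the transfer results.

**Notations.** We write $\|G\|_\mu$ for the $L^2(\mu)$ norm and $P_K$ for $P$ conditioned on $K$.

### A.1 Log-Concave Distributions

**Fact A.1.** *There are absolute constants $C_0\ge1$ and $c_0>0$ such that the following hold for every log-concave $\mu$ on $\mathbb R^n$, with density $\rho$, and every nonzero affine $G$.*

*(a) (Prékopa, 1973.) Integrating out variables preserves log-concavity. Marginals of $\mu$, and its conditionings on convex sets of positive measure, are log-concave.*

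*(b) (Carbery and Wright, 2001.) $\mu(|G|\le t\|G\|_\mu)\le C_0t$ for $t>0$.*

*(c) (Borell, 1974.) $\|G\|_{L^p(\mu)}\le C_0\,p\,\|G\|_\mu$ for $p\ge1$.*

*(d) (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009.) If $n\le3$ and $\mu$ is isotropic, then $c_0\mathbf 1_{\{\|x\|\le c_0\}}\le\rho(x)\le C_0e^{-c_0\|x\|}$.*

**Lemma A.2.** *Let $\mu$ be log-concave on $\mathbb R^n$, and let $G,G'$ be affine with $\|G\|_\mu=\|G'\|_\mu=1$.*

*(a) For every event $E$ of positive measure, $\|G\|_{\mu_E}\gtrsim\mu(E)$.*

*(b) For $t>0$, $\mu(|G|\le t|G'|)\lesssim\sqrt t$.*

*(c) If $G\perp G'$ in $L^2(\mu)$ and $t,t'\le1/8$, then $\mu(|G|\le t,\ |G'|\le t')\lesssim tt'$.*

*(d) There is a set $Z$ with $\mu(Z)\ge0.99$ such that, for $z\in Z$, $0\le t\le1/(20n)$ and $Y\sim\mu$, the law of $(1-t)Y+tz$ is at most $3\mu$.*

*Proof.* (a) By Fact A.1(b), $|G|>\mu(E)/(2C_0)$ on at least half of $E$.

(b) The event implies $|G|\le\sqrt t$ or $|G'|\ge1/\sqrt t$. Apply Fact A.1(b) and Markov's inequality.

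(c) Let $a$ be the mean of $(G,G')$. Its covariance is $I-aa^\top$. If $\|a\|\le1/2$, its density is bounded by Fact A.1(d). Otherwise put $s^2=1-\|a\|^2$, the variance in direction $a$. Every point of $[-t,t]\times[-t',t']$ is at distance at least $1/4$ from the mean in that direction. The density on this box is therefore at most $C_0s^{-1}e^{-c_0/(4s)}\lesssim1$. If $s=0$, the box has measure zero.

(d) Let $\rho_*=\sup\rho$ and $Z=\{\rho\ge e^{-20n}\rho_*\}$. Integrate $\sqrt{\rho(y)\rho(y')}\le\rho((y+y')/2)$ in $y$, and take the supremum over $y'$. This gives $\int\sqrt{\rho\rho_*}\le2^n$, so $\mu(Z^c)\le2^ne^{-10n}\le0.01$. For $x=(1-t)y+tz$ with $z\in Z$,
$$\rho(x)\ge\rho(y)^{1-t}\rho(z)^t\ge\rho(y)/e.$$
The density of $(1-t)Y+tz$ at $x$ is $(1-t)^{-n}\rho(y)\le\frac{20}{19}e\,\rho(x)\le3\rho(x)$. ∎

### A.2 Missing Details of Section 2.2

The proof of Theorem 1 has three steps.

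1. We cluster the neurons hierarchically. Each merge produces one wedge function.
2. For each merge, we condition on a slab in which the cluster is separated from the other neurons by an inverse polynomial in $r$.
3. We recover the cluster's affine part from values of $f$ near a random segment in the slab.

We may assume that every $\ell_j$ is nonzero, by replacing a zero neuron with a nonzero linear one whose coefficient is zero. We may also pass to the marginal of $P$ on a subspace containing the weight vectors. The dimension is then some $n\le r$. Set $M=C_1r^3$, where $C_1$ is a sufficiently large absolute constant.

#### A.2.1 The Decomposition

Let $H_j=\{\ell_j>0\}$ and $H_0=\emptyset$. Define
$$\Delta(j,j')=\min\{P(H_j\triangle H_{j'}),\ 1-P(H_j\triangle H_{j'})\}.$$
These numbers do not change when any $\ell_j$ is negated. On the complete graph with vertices $0,\dots,r$, give the edge $\{j,j'\}$ length $\Delta(j,j')$ if $j,j'\ge1$. Give the edge $\{0,j\}$ length $\Delta(0,j)/M$.

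Run Kruskal's algorithm: repeatedly add a shortest edge between two different components. Root the resulting tree at $0$. Moving away from the root, choose the signs of the $\ell_j$ so that $P(H_j\triangle H_{j'})=\Delta(j,j')$ on every tree edge. Since $\mathrm{ReLU}(\ell)=\ell+\mathrm{ReLU}(-\ell)$, we now have, everywhere,
$$f=L+\sum_{j=1}^ra_j\ell_j\mathbf 1_{H_j}$$
for an affine function $L$.

Consider a step that merges two components by an edge of length $\delta$. Let their smallest vertices be $i>i'$, and let $S$ be the component containing $i$. Then $0\notin S$. To this step we assign
$$h=F_S\,(\mathbf 1_{H_i}-\mathbf 1_{H_{i'}}),\qquad F_S=\sum_{j\in S}a_j\ell_j,\qquad W=H_i\triangle H_{i'}.$$
For each $j$, the smallest vertex of its component starts at $j$ and ends at $0$. The $r$ functions $h$ therefore telescope to $f-L$. Together with $h_0=L$, whose wedge is $\mathbb R^d$, they form the decomposition. The assertion about bias-free networks is immediate.

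Fix one step. Every edge added so far has length at most $\delta$, and every edge leaving $S$ has length at least $\delta$. Hence, for $j\in S$ and $j'\notin S\cup\{0\}$,
$$P(H_i\triangle H_j)\le r\delta,\qquad\Delta(j,j')\ge\delta,\qquad\Delta(0,i)\ge M\delta.\tag{3}$$
Combining these lower bounds with the triangle inequality along the tree path from $i$ to $i'$ gives
$$\delta\le P(W)\le r\delta\ \text{ if }i'\ne0,\qquad M\delta\le P(W)\le(M+r)\delta\ \text{ if }i'=0.\tag{4}$$
If $\delta=0$, then $P(W)=0$ and there is nothing to prove. We assume $\delta>0$ from now on.

#### A.2.2 Conditioning on a Slab

Write $\ell=\ell_i$ and $H=H_i$. By (3), there are $-\infty\le\alpha<0<\beta\le\infty$ with
$$P(\alpha<\ell\le0)=P(0<\ell\le\beta)=M\delta.$$
Let $K=\{\alpha<\ell\le\beta\}$ and $\mu=P_K$. Then $\mu$ is log-concave and $P(K)=2M\delta$. Rescale every $\ell_j$ by a positive factor so that $\|\ell_j\|_\mu=1$, adjusting $a_j,\alpha,\beta$ accordingly. Set $\omega=1/(4C_0)$.

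Call a convex set $K'$ a *companion* if $P(K')\le P(K)$ and $P(K\cap K')\ge P(K)/4$. The intersection then has probability at least $1/4$ under both $P_K$ and $P_{K'}$. By Lemma A.2(a), the norm of an affine function under either measure is comparable to its norm on the intersection. Thus
$$\|G\|_{P_{K'}}\asymp\|G\|_\mu\quad\text{for all affine }G.\tag{5}$$

**Lemma A.3.** *Let $H'$ be a halfspace.*

*(a) For $0\le t\le1$, both $\mu(-t<\ell\le0)$ and $\mu(0<\ell\le t)$ are at least $t/12$.*

*(b) If $P(H\triangle H')\le P(K)/4$, then two companions cover $H\triangle H'$.*

*(c) If $\mu(H\triangle H')\le\omega/36$, then $P(H\triangle H')\le P(K)/4$.*

*Proof.* (a) The function $\Phi(t)=\mu(\ell\le t)$ is log-concave, with $\Phi(0)=1/2$ and $\Phi(2)\ge3/4$. Hence $\Phi(-t)\le\frac12(2/3)^{t/2}\le\frac12-\frac t{12}$. The same argument applies to $-\ell$.

(b) The convex set $\{\ell>\alpha\}\setminus H'$ contains $H\setminus H'$. It differs from the half-slab $\{\alpha<\ell\le0\}$ only inside $H\triangle H'$. Its mass is therefore at most $3P(K)/4$, and its mass inside $K$ is at least $P(K)/4$. In the same way, $\{\ell\le\beta\}\cap H'$ is a companion containing $H'\setminus H$.

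(c) Since $\mu(|\ell|\le\omega)\le1/4$, we have $\alpha<-\omega$ and $\beta>\omega$. By Fact A.1(a), the function
$$\pi(s)=P\big(\{(s-1)\omega<\ell\le s\omega\}\setminus H'\big)$$
is log-concave. Part (a) and the hypothesis give $\pi(0)\ge\omega P(K)/18$ and $\pi(1)\le\omega P(K)/36$. So $\pi$ decreases by a factor of at least two at each subsequent integer, and
$$P(H\setminus H')=\sum_{s\ge1}\pi(s)\le\omega P(K)/18.$$
The same bound holds for $H'\setminus H$ by symmetry. ∎

The next lemma says that a point is rarely close both to a hyperplane of the cluster and to one outside it.

**Lemma A.4.** *For $j\in S$, $j'\notin S\cup\{0\}$ and $t>0$,*
$$\mu(|\ell_j|\le t,\ |\ell_{j'}|\le t)\lesssim M^2t^2,$$
*with a constant independent of $C_1$.*

*Proof.* The two functions are not proportional, because $\Delta(j,j')>0$. Write $\ell_{j'}=s\ell_j+\eta G$, where $G$ is a unit affine function orthogonal to $\ell_j$ in $L^2(\mu)$, $\eta>0$ and $s^2+\eta^2=1$.

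We first show that $\eta\gtrsim M^{-2}$. For this we may assume that $\eta$ is below a small absolute constant, so $|s|\ge1/2$. Put $H'=\{s\ell_{j'}>0\}$. Then $H_j\triangle H'\subseteq\{|\ell_j|\le2\eta|G|\}$. By (5) and Lemma A.2(b), every companion $K'$, including $K$ itself, satisfies
$$P_{K'}(H_j\triangle H')\lesssim\sqrt\eta.\tag{6}$$
Together with (3), this yields
$$\mu(H\triangle H')\le\frac r{2M}+C\sqrt\eta\le\frac\omega{36}.$$
By Lemma A.3(b,c), each of $H\triangle H'$ and $H\triangle H_j$ is covered by two companions. These four sets cover $H_j\triangle H'$. Applying (6) to each gives
$$\delta\le P(H_j\triangle H')\lesssim\sqrt\eta\,P(K)=2M\delta\sqrt\eta,$$
which proves $\eta\gtrsim M^{-2}$.

The event in the lemma implies $|\ell_j|\le t$ and $|G|\le2t/\eta$. If $t\le\eta/16$, Lemma A.2(c) bounds its probability by $Ct^2/\eta$. If $t>\eta/16$, Fact A.1(b) bounds it by $C_0t\le16C_0t^2/\eta$. ∎

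#### A.2.3 Recovering a Cluster from Function Values

**Lemma A.5.** $\|F_S\|_\mu\lesssim r^{13}\,q_f(c\,r^{-7}\delta)$.

*Proof.* Assume $F_S\ne0$, and put $R=C_1r$. Choose points $z,x$ in the set $Z$ of Lemma A.2(d) such that
$$\ell(z)\ge\omega,\qquad|F_S(x)|\ge\omega\|F_S\|_\mu,\qquad|\ell_j(z)|,\,|\ell_j(x)|\le R\ \text{ for all }j.$$
Such points exist. The first two conditions have probability at least $1/4$ and $3/4$ by Fact A.1(b). For each point, the last condition fails with probability at most $r/R^2\le1/16$.

Set
$$\tau=\frac1{20r},\qquad N=\lceil C_2r^9\rceil,\qquad\xi=\frac1{C_3r^{12}}\le\tau,\qquad u=\frac\delta{C_4r^7},\qquad\lambda=q_f(u).$$
Draw $Y\sim\mu$. For $s=0,\dots,N$, define
$$Y_s=Y+\frac{s\tau}N(z-Y),\qquad Y_s'=(1-\xi)Y_s+\xi x.$$
By Lemma A.2(d), the law of $Y_s$ is at most $3\mu$ and the law of $Y'_s$ is at most $9\mu$.

The event $E=\{-\tau\omega<\ell(Y)\le0\}$ has probability at least $\omega/(240r)$ by Lemma A.3(a). On $E$ we have $Y_0\notin H$ and $Y_N\in H$. We exclude five other events.

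1. *$Y_0$ or $Y_N$ lies in $H\triangle H_j$ for some $j\in S$.* By (3), the probability is at most $2r^2/M$.
2. *$|\ell_j(Y)|>R$ for some $j$.* The probability is at most $r/R^2$.
3. *$|\ell_j(Y_s)|$ and $|\ell_{j'}(Y_s)|$ are both at most $2R\tau/N$, for some $s$, some $j\in S$ and some neuron $j'\notin S$.* By Lemma A.4, the probability is $\lesssim r^2M^2(R\tau)^2/N$.
4. *$|\ell_j(Y_s)|\le2R\xi$ for some $j,s$.* By Fact A.1(b), the probability is $\lesssim NrR\xi$.
5. *$|f|>\lambda$ at some $Y_s$ or $Y'_s$.* The probability is at most $12(N+1)u/P(K)$.

Choose $C_1,C_2,C_3,C_4$ sufficiently large, in this order. Each of the five probabilities is then at most $\frac16\cdot\frac{\omega}{240r}$. Fix an outcome in $E$ for which none of the five events occurs.

Let $G_s=L+\sum_{j:\,Y_s\in H_j}a_j\ell_j$ be the affine piece of $f$ at $Y_s$. Since event 4 fails and $|\ell_j(x)|\le R$, every $\ell_j$ has the same sign at $Y_s$ and $Y_s'$. Consequently,
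$$|G_s(x)|=\frac{|f(Y_s')-(1-\xi)f(Y_s)|}\xi\le\frac{2\lambda}\xi.\tag{7}$$

Along $Y_0,\dots,Y_N$, each neuron switches at most once. Since $E$ holds and event 1 fails, every neuron of $S$ switches from off to on. If neuron $j$ switches between $s$ and $s+1$, then, as event 2 fails,
$$|\ell_j(Y_s)|\le\frac\tau N|\ell_j(z)-\ell_j(Y)|\le\frac{2R\tau}N.$$
Since event 3 fails, no step switches both a neuron in $S$ and a neuron outside $S$. Let $J$ be the set of steps at which a neuron of $S$ switches. Then $|J|\le r$ and
$$F_S=\sum_{s\in J}(G_{s+1}-G_s).$$
By (7), $\omega\|F_S\|_\mu\le|F_S(x)|\le4r\lambda/\xi\lesssim r^{13}\lambda$. ∎

*Proof of Theorem 1.* Consider a merge with $\delta>0$. If $i'\ne0$, then two companions cover $W$, by (4) and Lemma A.3(b). If $i'=0$, then $W=H$ is itself a companion, by (4). Fact A.1(c) and (5) give
$$\mathbb E_P[|F_S|^p\mathbf 1_W]\le2P(K)\,(Cp\|F_S\|_\mu)^p.$$
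By (4), $P(K)\le2M\,P(W)$ and $\delta\ge P(W)/(2M)$. Lemma A.5 now proves (2) for these terms, with some absolute exponent $A$.

It remains to treat $h_0=L$. Put $\lambda=q_f(r^{-A-1}/8)$, so that $P(|f|>\lambda)\le1/8$. Among $h_1,\dots,h_r$, those with $P(W_\nu)<1/(8r)$ all vanish outside a set of probability $1/8$. By (2), the others have a sum of $L^2(P)$ norm at most $2r^{A+1}\lambda$. This sum exceeds $8r^{A+1}\lambda$ in absolute value with probability at most $1/16$. Hence $|L|\le9r^{A+1}\lambda$ with probability at least $1/2$. Fact A.1(b,c) gives $\|L\|_{L^p(P)}\lesssim p\,r^{A+1}\lambda$, which is (2) with a larger exponent.

Finally, the definition of $q_f$ implies
$$P(|f|\ge q_f(u))\ge u\qquad(0<u\le1).\tag{8}$$
Thus $q_f(u)\le u^{-1/p}\|f\|_{L^p(P)}$, and the bound on $\|h_\nu\|_{L^p(P)}$ follows from (2). ∎

*Proof of Corollary 2.* With $C$ as in (2), discard the terms with $P(W_\nu)<r^Cu$. Each remaining term has $\|F_\nu\|_{P_{W_\nu}}\le2r^C$, because $q_f(u)\le1$. Lemma A.2(a) gives $\|F_\nu\|_P\lesssim1/u$.

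Write each halfspace as $\{\ell>0\}$ with $\|\ell\|_P=1$. Replace $F_\nu\mathbf 1_{\{\ell>0\}}$ by
$$u^{-3}\big(\mathrm{ReLU}(\ell+u^3F_\nu)-\mathrm{ReLU}(\ell)\big).$$
The two agree unless $|\ell|\le u^3|F_\nu|$, which has probability $\lesssim u$ by Lemma A.2(b). A union bound controls the total disagreement. Since $P$ is isotropic, the $L^2(P)$ norm of an affine function is the Euclidean norm of its coefficients. The hidden weights and biases are therefore $O(1)$, and the output weights are $\pm u^{-3}$. ∎

### A.3 Missing Details of Section 2.3

**Lemma A.6.** *Suppose that every term in Theorem 1 satisfies $Q(W_\nu)\le D\,P(W_\nu)$ and $\mathbb E_Qh_\nu^2\le D\,\mathbb E_Ph_\nu^2$, with $D<\infty$. Then for $b\in(0,\infty]$,*
$$\mathbb E_Q\min(f^2,b)\le r^CD\;\mathbb E_P\min(f^2,b).$$

*Proof.* By monotone convergence, we may assume that $b$ is finite. Terms with $P(W_\nu)=0$ vanish $Q$-almost surely. For any other term, put $u=r^{-C}P(W_\nu)$. By (2) and (8),
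$$\begin{aligned}
\mathbb E_Q\min(h_\nu^2,b)&\le D\,P(W_\nu)\min\big(\mathbb E_P[F_\nu^2\mid W_\nu],\,b\big)\\
&\le4r^{3C}D\,u\min\big(q_f(u)^2,b\big)\le4r^{3C}D\;\mathbb E_P\min(f^2,b).
\end{aligned}$$
Now use $\min(f^2,b)\le(r+1)\sum_\nu\min(h_\nu^2,b)$. ∎

*Proof of Theorem 3.* The constant $\Gamma$ is the least one for which $\mathbb E_Qh^2\le\Gamma\,\mathbb E_Ph^2$ holds for all wedge functions. Taking $F=1$ gives $Q(W)\le\Gamma P(W)$. Lemma A.6 proves (a), and hence $T_{r,2}^2\le r^C\Gamma$.

As $t\downarrow0$, the function
$$t^{-2}\big(\mathrm{ReLU}(\ell-t+t^2F)-\mathrm{ReLU}(\ell-t)\big)$$
converges at every point to $F\mathbf 1_{\{\ell>0\}}$, and it is bounded in absolute value by $|F|$. So every wedge function $h$ is a pointwise limit of networks of width four dominated by $2|F|$. If $T_{4,p}<\infty$, Fatou's lemma under $Q$ and dominated convergence under $P$ give
$$\|h\|_{L^p(Q)}\le T_{4,p}\|h\|_{L^p(P)}.$$
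For $p=2$, this shows $\Gamma\le T_{4,2}^2\le T_{r,2}^2$. For general $p$, summing over the terms of Theorem 1 gives $T_{r,p}\le(r+1)\,p\,r^{2C}\,T_{4,p}$. The inequality $T_{4,p}\le T_{r,p}$ is immediate. ∎

*Proof of Theorem 4.* Apply a common linear map and rescale the target by $\Lambda^{-1/2}$. Since $f$ is homogeneous, we may assume that $\Sigma_P=I$ and that $\Sigma_Q$ is diagonal, with entries decreasing from $1$ to $1/\kappa$.

*Reduction to Gaussians.* Let $\varphi\ge0$ be positively homogeneous of degree $s\in\{0,2\}$, and suppose it depends on at most three linear forms. Put the corresponding marginal in isotropic position and integrate in polar coordinates. By Fact A.1(d), the radial integral is bounded above and below by absolute constants. Hence
$$\mathbb E_P\varphi\asymp\mathbb E_{N(0,I)}\varphi,\qquad\mathbb E_Q\varphi\asymp\mathbb E_{N(0,\Sigma_Q)}\varphi.$$
This applies to $\mathbf 1_{W_\nu}$, to $h_\nu^2$, and to the square of (1). In estimating these functions, we may therefore take $P$ and $Q$ to be Gaussian.

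*Upper bound.* Fix a term $h$ with affine part $F$ and wedge $W$. Let $\Pi$ be a plane containing the normals of its halfspaces, and let $\Sigma$ be the covariance of $Q$ on $\Pi$. If $\varphi$ depends only on the projection to $\Pi$, polar integration weights a direction $\theta$ under $Q$, relative to $P$, by
$$(\det\Sigma)^{-1/2}(\theta^\top\Sigma^{-1}\theta)^{-1-s/2}\le\sqrt\kappa.$$
In particular, $Q(W)\le\sqrt\kappa\,P(W)$.

Write $F=F'+F''$, with coefficient vectors in $\Pi$ and $\Pi^\perp$ respectively. Then
$$\mathbb E_Ph^2=\mathbb E_P[F'^2\mathbf 1_W]+\|F''\|_P^2\,P(W),\qquad\mathbb E_Q[F'^2\mathbf 1_W]\le\sqrt\kappa\,\mathbb E_P[F'^2\mathbf 1_W].$$
Under $Q$, the whitened projection to $\Pi$ has a $\chi^2_2$ squared length that is independent of its direction. Conditioning on the direction therefore at most doubles the second moment of any linear function. The direction determines membership in $W$, so
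$$\mathbb E_Q[F''^2\mathbf 1_W]\le2\|F''\|_Q^2\,Q(W)\le2\sqrt\kappa\,\|F''\|_P^2\,P(W).$$
Thus $\mathbb E_Qh^2\le4\sqrt\kappa\,\mathbb E_Ph^2$. Lemma A.6 applies to the original distributions with $D\lesssim\sqrt\kappa$.

*Lower bound.* Suppose $x_1,x_d$ are independent centered Gaussians with standard deviations $\sigma_1,\sigma_d$. As $t\to0$, the second moment of (1) is asymptotic to a constant times $t^3\sigma_1^3/\sigma_d$. The ratio between target and source therefore tends to $\sqrt\kappa$. ∎

*Proof of Proposition 5.* Marginals of dimension at most three have density ratio at most $8$, so $\Gamma\le8$. The function
$$U_a=\sum_{j=1}^n\big(|x_j|-a|x_{n+j}|\big)$$
is a bias-free network of width $4n$. Its mean is $(1-a)n\sqrt{2/\pi}$ under $P$ and $(1-a/2)n\sqrt{2/\pi}$ under $Q$.

For $f=U_1$, we have $\mathbb E_Pf^2\lesssim n$ and $\mathbb E_Qf^2\gtrsim n^2$. For $f=\mathrm{ReLU}(U_{3/2})$, Jensen's inequality gives $\mathbb E_Qf^2\gtrsim n^2$. Under $P$, the function $U_{3/2}$ has mean $-cn$ and is $O(\sqrt n)$-Lipschitz. Gaussian concentration gives $\mathbb E_Pf^2\lesssim ne^{-cn}$. ∎

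### A.4 Proof of Theorem 6

Let $\hat f_i(x)=\mathrm{ReLU}(x^\top\hat B)\hat A_i$ and $g_i=\hat f_i-f_i$ for $1\le i\le k$. Each $g_i$ is bias-free of width $2r$. Put $\zeta=rd\log(mk+1)/m$. We use six events, each of probability at least $0.99$.

*Training error.* By the Sauer–Shelah lemma, $2r$ bias-free neurons have at most $(m+1)^{2rd}$ activation patterns on $m$ points. For a fixed pattern, the network's values lie in a subspace of dimension at most $2rd$. Given the inputs, the stacked vector $\mathbf g$ of errors on the source samples therefore lies in one of at most $(m+1)^{2rdk}$ subspaces of dimension at most $2rdk$.

The assumption on the training loss gives $\|\mathbf g\|^2\le2\langle\boldsymbol\varepsilon,\mathbf g\rangle$. So $\|\mathbf g\|$ is at most twice the largest projection of the noise onto these subspaces. A chi-squared tail bound and a union bound give, with probability $0.99$,
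$$\|\mathbf g\|^2/m\lesssim k\sigma^2\zeta.$$

*Source error.* Consider the sets $\{|g|>\lambda\}$, where $g$ is bias-free of width $2r$ and $\lambda\ge0$. For a fixed activation pattern, each is a union of two linear threshold sets in $2rd+1$ parameters. Their growth function $\mathcal S$ thus satisfies $\log\mathcal S(2m)\lesssim rd\log(m+1)$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5). With probability $1-\delta$, every set in the class has probability at most twice its empirical frequency plus $4\log(4\mathcal S(2m)/\delta)/m$. Apply it to each source with $\delta=0.01/k$, and integrate over $\lambda^2\in[0,\sigma^2]$. This gives
$$\sum_{i=1}^k\mathbb E_{P_i}\min(g_i^2,\sigma^2)\lesssim k\sigma^2\zeta.$$

*Transfer.* Condition on source data for which this bound holds. On the features given by $\hat B$, the head $\sum_i\gamma_i\hat A_i$ computes $f_0+e$, where $e=\sum_i\gamma_ig_i$. By Cauchy–Schwarz and Theorem 4,
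$$\begin{aligned}
\mathbb E_{P_0}\min(e^2,\sigma^2)&\le(1+\Lambda\|\gamma\|^2)\sum_i\mathbb E_{P_0}\min(g_i^2/\Lambda,\sigma^2)\\
&\le(1+\Lambda\|\gamma\|^2)\,r^C\sqrt\kappa\,k\sigma^2\zeta\le\frac{\sigma^2}{100m_0}.
\end{aligned}$$
The last step uses the assumption on $m$. Let $\mathbf e$ be the vector of values of $e$ on the target sample. Markov's inequality, applied to the clipped values, shows that each of the events $\|\mathbf e\|<\sigma$ and $|e(x)|<\sigma/\sqrt{m_0}$ has probability at least $0.99$.

*Fitting the head.* The feature vectors of the $m_0$ target samples and the fresh point are exchangeable, and their leverage scores sum to at most $r$. With probability $0.99$, the fresh point has leverage $s\le100r/m_0\le1/2$. Its feature vector is then a linear combination of the others. The minimum-norm coefficient vector $v$ satisfies $\|v\|^2=s/(1-s)\le200r/m_0$.

Every least-squares solution predicts $v^\top\mathbf y$ at $x$, where $\mathbf y$ is the vector of target labels. Writing $\boldsymbol\varepsilon_0$ for the target noise, we obtain
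$$\hat f_0(x)-f_0(x)=e(x)-v^\top\mathbf e+v^\top\boldsymbol\varepsilon_0.$$
This noise is independent of $v$, so $|v^\top\boldsymbol\varepsilon_0|\le3\sigma\|v\|$ with probability $0.99$. On the intersection of the six events, all three terms are $O(\sigma\sqrt{r/m_0})$. ∎
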